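\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\title{Supervised Distributed Computing: Sharp Thresholds for Black-Box Tasks under a Majority of Adversarial Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In supervised distributed computing, a reliable supervisor schedules an acyclic graph of $n$ tasks on sampled workers, each of which is adversarial with probability at most $\beta$. Augustine et al.\ recently showed how to tolerate any constant $\beta<1$, provided that workers can cheaply recognize the correct output of every task. We determine what an adversarial majority costs when they cannot.

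Suppose that the graph has bounded degree, the tasks are deterministic black boxes, each worker executes at most a constant number $r$ of tasks, and only a complete solution can be checked. Let $\beta_k=1-1/\sum_{i\le k}\binom ri$. We prove that the optimal worst-case number of workers plus checks is
\[
\Theta(n^{k+1}\log n)\ \text{ for }\beta_k<\beta<\beta_{k+1},\ 0\le k<r,
\qquad\text{and}\qquad
2^{\Theta(n)}\ \text{ for }\beta\ge 1-2^{-r}.
\]
At $\beta=\beta_k$ with $0<k<r$, the exponent is also $k+1$, and only the logarithmic factor is left open. The classical barrier at $\beta=1/2$ is the case $r=1$.

For $\beta<r/(r+1)$, we attain the optimal bound in $O(D+\log n)$ rounds, where $D$ is the depth of the graph. In this range, the check can be replaced by at most $r-1$ task executions of a reliable party. For $\beta\ge r/(r+1)$, replacing it takes $\Omega(n)$ such executions. Our algorithms require that the supervisor sees either the task outputs or collision-resistant digests of them. The lower bounds are unconditional.
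\end{abstract}

\section{Introduction}

A master that hands tasks to untrusted workers has two standard defenses against wrong results. It can replicate each task and take a vote, which works for arbitrary tasks but needs an honest majority. Or it can verify each result, which works against any number of adversarial workers but needs tasks that are easy to verify.

The supervised distributed computing paradigm of Augustine, Scheideler and Werthmann~\cite{ASW} builds on the second defense. The computation is a graph of dependent tasks, the workers pass outputs directly to each other and verify them, and a supervisor only does the scheduling. Augustine, Hillebrandt, Kumar, Scheideler and Werthmann~\cite{AHKSW} showed that this paradigm tolerates any constant fraction $\beta<1$ of adversarial workers with $O(\log n)$ workers per task.

Their result assumes that an honest worker who receives a string can tell whether it is \emph{the} correct output of a given task. This asks for more than a checker that compares an output with an input, because the input of an inner task was itself produced by untrusted workers. The authors identify the verification mechanism as the critical ingredient. They ask which problems admit one, and what can be done for task graphs in which not every task is easy to verify.

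We study the situation in which both defenses are unavailable: most workers are adversarial and no individual task can be verified. With one task per worker, this situation is hopeless. For $\beta\ge1/2$, the adversary can give a wrong output the same support as the correct one at every task, which leaves exponentially many plausible solutions. A worker that executes several tasks, however, casts one vote for a whole \emph{combination} of outputs. The correct combination collects a $(1-\beta)$-fraction of these votes, and at most $1/(1-\beta)$ combinations can do so. We determine how far this constraint can be exploited. We first fix the model, and then describe earlier work and our results.

\subsection{Supervised Distributed Computing Paradigm}

We use the four roles of~\cite{ASW,AHKSW}. The \emph{source} holds the input, the \emph{target} is to receive the solution, the \emph{workers} execute tasks, and the \emph{supervisor} assigns workers and introduces them to each other. The source, target and supervisor are reliable.

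The supervisor knows a directed acyclic \emph{task graph} $G$ with $n$ tasks, depth $D$, and in- and outdegree at most $d$, where $d\ge2$. Each task $v$ has a deterministic function $f_v$. An \emph{initial} task has no predecessors and applies $f_v$ to a piece of the source's input. Every other task applies $f_v$ to the outputs of its predecessors. This defines the \emph{true output} $y_v$ of every task. The \emph{solution} is the tuple of true outputs of the \emph{final} tasks, which are those without successors.

\subsubsection{Worker Sampling and Adversarial Model}

The supervisor obtains new workers from a sampling mechanism. Conditioned on everything that happened before, a sampled worker is adversarial with probability at most $\beta$, where $\beta\in(0,1)$ is known. A single adversary controls all adversarial workers. It sees the entire state of the system, but not future random choices. Honest workers follow the protocol and stay available while their data is needed.

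\subsubsection{Task Executions}

The functions $f_v$ are part of the instance and are \emph{black boxes}. A protocol learns about them through \emph{executions}, each of which evaluates one function at one argument of the protocol's choice. We replace the verification mechanism of~\cite{AHKSW} by the following rules.
\begin{itemize}
\item Each worker performs at most $r$ executions in total, and later ones may depend on the results of earlier ones. The algorithm of~\cite{AHKSW} has $r=1$.
\item The target may have a \emph{final check}, which tells it whether a given tuple is the solution.
\item An execution by one of the reliable parties is called \emph{trusted}. Our algorithms use no trusted executions unless we say so.
\end{itemize}
Time proceeds in synchronous rounds. A round suffices for sampling workers, making introductions, transmitting data, one execution per worker, and reporting to the supervisor. Oversized and unsolicited messages are discarded.

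The supervisor refers to a string $y$ by a \emph{digest} $h(y)$; digests are also used in~\cite{ASW}. Our upper bounds rely on the \emph{digest assumption}: no two distinct strings occurring in a run, the true outputs included, have the same digest. This holds unconditionally if $h$ is the identity, in which case the supervisor reads the outputs as a classical master does. To keep long outputs away from the supervisor, one takes a collision-resistant hash function. The adversary must then be computationally bounded, which~\cite{AHKSW} does not require, and the probability of a collision is added to our failure probabilities.

\subsubsection{Efficiency and Robustness Goals}

The \emph{cost} of a run is the number of sampled workers plus the number of final checks. The honest workers perform at most $r$ times that many executions. We want the target to obtain the solution with high probability (w.h.p.), that is, with probability at least $1-n^{-c}$ for any chosen constant $c$. Where the cost is nearly linear, we also want a runtime close to $D$ and a small load on every worker. Throughout, $r$, $\beta$, $d$ and $c$ are constants, and asymptotic notation hides factors that depend on them.

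\section{Related Work}

Voting in the master-worker model was analyzed by Fern\'andez, L\'opez, Santos and Georgiou~\cite{FLSG} and by Konwar, Rajasekaran and Shvartsman~\cite{KRS}, and Goodrich~\cite{Goodrich} lets workers check one another. These works consider independent tasks and a minority of wrong answers. Logarithmic lower bounds on replication appear in~\cite{KRS} and in the work of Feige, Raghavan, Peleg and Upfal on noisy computation~\cite{FRPU}. For verifiable task graphs, \cite{ASW} handles small $\beta$. For every $\beta<1$ and bounded degree, \cite{AHKSW} uses $O(n\log n)$ workers, $O(D\log\log n+\log n)$ rounds, and $1+o(1)$ expected honest executions per task.

In refereed delegation, due to Feige and Kilian~\cite{FK} and Canetti, Riva and Rothblum~\cite{CRR}, a single honest server suffices, but that server performs the entire computation. From this line of work we take the idea of settling a dispute by re-executing one step whose hashed inputs are undisputed, and of arranging such disputes in a tournament (see also~\cite{NT}). Succinct proofs and coded computing, including its list-decodable variant~\cite{SAMA}, use a circuit or polynomial representation of the tasks and do not apply to black boxes.

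The closest work on adversarial majorities is that of Meister and Valiant~\cite{MV}, in the semi-verified model of Charikar, Steinhardt and Valiant~\cite{CSV}. There, each worker reports $r$ randomly chosen entries of an unknown bit vector. If honest workers make no errors and their fraction exceeds $2^{-r}$, a few verified entries suffice to recover all but a small fraction of the vector. Our last threshold $1-2^{-r}$ is theirs. A computation, however, needs every value to be correct, and each wrong value changes the questions that are asked afterwards. The intermediate thresholds below come from this need for exactness.

Our adversary uses the conservation of volume that Berlekamp~\cite{Berlekamp} introduced for searching with lies. Our bound on the size of a tree (Lemma~\ref{lem:leaves}) is a relative of the Sauer--Shelah lemma for decision trees, and of the integrality of thicket density found by Freitag and Mubayi and by Bhaskar (see~\cite{Bhaskar}). We prove it directly, since we need nonbinary trees and an exact finite threshold.

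\subsection{Our Contributions}

We use the following notation throughout:
\[
B(s,j)=\sum_{i=0}^{j}\binom si,\qquad
\beta_j=1-\frac1{B(r,j)},\qquad
K=\Big\lfloor\frac1{1-\beta}\Big\rfloor,\qquad
k=\max\{j\le r:\beta_j\le\beta\}.
\]
Thus $\beta_0=0$, $\beta_1=r/(r+1)$ and $\beta_r=1-2^{-r}$. Equivalently, $k$ is the largest $j\le r$ with $B(r,j)\le K$.

Our main result determines the optimal worst-case cost in the model above when the target has a final check (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Adversarial fraction & Optimal cost\\\hline
$0<\beta<r/(r+1)$ & $\Theta(n\log n)$\\
$\beta_k<\beta<\beta_{k+1}$, \ $1\le k<r$ & $\Theta(n^{k+1}\log n)$\\
$\beta=\beta_k$, \ $1\le k<r$ & between $\Omega(n^{k+1})$ and $O(n^{k+1}\log n)$\\
$\beta\ge1-2^{-r}$ & $2^{\Theta(n)}$
\end{tabular}
\end{center}
For example, with three executions per worker, the cost is nearly linear below $\beta=3/4$, nearly quadratic from there to $6/7$, nearly cubic from there to $7/8$, and exponential from $7/8$ on. For $r=1$, the only threshold is $1/2$.

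Every $\beta<1$ lies in the first row once $r\ge K$. An adversarial majority then costs only a constant factor more than an adversarial minority. For this range we give a parallel algorithm with $O(D+\log n)$ rounds, in which each honest worker handles a constant number of strings in expectation (Theorem~\ref{thm:parallel}). It applies to every task graph of bounded degree, whichever of its tasks are verifiable. It does not even need the final check if the target executes $K-1$ tasks, and this number is optimal (Theorem~\ref{thm:trusted}). Unlike the algorithm of~\cite{AHKSW}, it spends $\Theta(\log n)$ honest executions per task. For $\beta\ge r/(r+1)$, dropping the final check forces $\Omega(n)$ trusted executions, so delegation saves at most a constant factor.

The lower bounds hold for arbitrary protocols in our model, even if the supervisor sees all data and the workers communicate freely. They also hold if tasks have input-output checkers whose uses are counted as executions, because such a check reveals no more than an execution does.

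\section{Handling an Adversarial Majority without Task Verification}

We begin with a straw man algorithm. Let a large group of workers execute the first task, and keep every output that more than a $1/(K+1)$-fraction of them report. Since $1-\beta>1/(K+1)$, the true output is likely to be kept, and at most $K$ outputs are. Continue with the next task separately for each kept output. In the end, the target checks up to $K^n$ candidate solutions.

To do better, we must discard candidates before they are complete. We do so by asking workers to execute several tasks at which candidates branch.

\subsection{Algorithm Description}\label{sec:algorithm}

\paragraph{Committees.}
A \emph{committee} consists of $\gamma$ newly sampled workers, each of which may cast one vote. A vote is \emph{popular} if more than $\gamma/(K+1)$ members cast it.

A \emph{request} is a pair $(a,C)$ of a digest and an earlier committee. Each new committee is given at most $A$ requests, where $A$ is a constant depending on $r,\beta,d$. For each member and each request $(a,C)$, the supervisor introduces the member to $q$ members of $C$, chosen independently and uniformly. They send a string with digest $a$ if they store one, and the recipient stores a received string only if its digest is $a$. We fix $q$ and $\gamma$ in Section~\ref{sec:prelim}.

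\paragraph{The candidate tree.}
Let $v_1,\dots,v_n$ be a topological order of $G$. The supervisor maintains a rooted tree $T$, which initially consists of a root at depth $0$. Each node at depth $i\ge1$ carries a request $(a,C)$, where $a$ is a proposal for $h(y_{v_i})$. Siblings carry distinct digests. We write $T_x$ for the subtree rooted at $x$.

Each node $z$ at depth $i-1<n$ defines a \emph{question}: execute $v_i$ on the inputs proposed on the path from the root to $z$. A worker obtains the output of a predecessor $v_j$ through the request at depth $j$ of this path. If $v_i$ is initial, it obtains the input from the source. The \emph{answer} is the digest of the result. A worker that lacks an input abstains.

\begin{definition}[Test]
For $s\ge0$, an $s$-test at a node $x$ is one of the following.
\begin{enumerate}
\item The trivial test, whose only outcome is $x$.
\item If $s\ge1$, a non-leaf node $z$ of $T_x$ together with an $(s-1)$-test at each child of $z$. Its outcomes are all outcomes of these tests.
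\end{enumerate}
We let $\rho_s(x)$ be the largest number of outcomes of an $s$-test at $x$.
\end{definition}

A worker \emph{runs} a trivial test by voting for its outcome. It runs any other test by answering the question of $z$ and then running the test at the child that carries this answer. If there is no such child, it abstains. An $r$-test takes at most $r$ executions. The committee is given the requests for all questions of the test in advance.

\paragraph{The tree algorithm.}
For $i=1,\dots,n$, phase $i$ consists of two steps.
\begin{enumerate}
\item \textbf{Extend.} For each node $z$ at depth $i-1$, sample a committee $C$. Its members answer the question of $z$, store the resulting output, and vote for the answer. For each popular answer $a$, give $z$ a child with request $(a,C)$.
\item \textbf{Prune.} While there is an $r$-test at the root with more than $K$ outcomes, let a new committee run it. Choose an outcome with the fewest votes and delete it together with its subtree.
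\end{enumerate}
The supervisor can find such tests by computing the values $\rho_s$ bottom-up. After phase $n$, the target goes through the nodes at depth $n$. For each, it asks all members of the relevant committees for the final outputs proposed on the path to that node. If it obtains strings with the proposed digests, it applies the final check to them.

\subsection{Preliminaries for the Analysis}\label{sec:prelim}

Since a committee casts at most $\gamma$ votes, we have the following.

\begin{observation}[Popular Votes]\label{obs:popular}
At most $K$ different votes of a committee are popular. In particular, among more than $K$ options, one with the fewest votes is not popular.
\end{observation}

Hence every node has at most $K$ children, and an $r$-test involves at most $drK^r$ requests.

\begin{definition}[Good Committee]
A request $(a,C)$ is \emph{live} if more than $\gamma/(K+1)$ members of $C$ are honest and store a string with digest $a$. A member of a new committee is \emph{useful} if it is honest and, for each live request of its committee, is introduced to an honest worker storing such a string. A committee is \emph{good} if more than $\gamma/(K+1)$ of its members are useful.
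\end{definition}

Set $\varepsilon=\frac12\big(1-\beta-\frac1{K+1}\big)>0$ and $q=\lceil(K+1)\ln(A/\varepsilon)\rceil$.

\begin{lemma}[Committees Are Good]\label{lem:good}
If an algorithm samples at most $N$ committees and $\gamma=\lceil\ln(Nn^c)/(2\varepsilon^2)\rceil$, then all of them are good with probability at least $1-n^{-c}$.
\end{lemma}
\begin{proof}
Condition on the history before a committee is sampled. This determines which of its requests are live. Reveal the members one at a time, together with their introductions. Whatever was revealed before, the next member is useful with probability at least
\[
1-\beta-A\Big(1-\frac1{K+1}\Big)^q\ge1-\beta-\varepsilon=\frac1{K+1}+\varepsilon.
\]
The number of useful members therefore dominates a binomial variable with this success probability. By Hoeffding's inequality, the committee fails to be good with probability at most $e^{-2\varepsilon^2\gamma}$. A union bound completes the proof.
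\end{proof}

The cost of the algorithm is governed by the following lemma, which we prove in Section~\ref{sec:size}.

\begin{lemma}[Size of a Pruned Tree]\label{lem:leaves}
Let $T$ be a rooted tree of height at most $n$ in which every node has at most $K$ children, and let $j\ge0$. If every $r$-test at the root has fewer than $B(r,j+1)$ outcomes, then $T$ has at most $K^{r(j+1)}(n+1)^j$ leaves.
\end{lemma}

We then prove our two upper bounds in Sections~\ref{sec:correct} and~\ref{sec:parallel}.

\begin{theorem}\label{thm:upper}
Fix $r\ge1$, $d\ge2$ and $\beta\in(0,1)$. Suppose that the digest assumption holds and that the target has a final check. On every task graph with $n$ tasks and degree at most $d$, the tree algorithm delivers the solution w.h.p. If $k<r$, it uses $O(n^{k+1}\log n)$ workers and $O(n^k)$ final checks. If $k=r$, its cost is $2^{O(n)}$.
\end{theorem}

\begin{theorem}\label{thm:parallel}
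Fix $r\ge1$, $d\ge2$ and $0<\beta<r/(r+1)$, so that $K\le r$. Under the digest assumption, there is an algorithm that delivers the solution w.h.p.\ on every task graph with $n$ tasks, depth $D$ and degree at most $d$, with the following bounds.
\begin{itemize}
\item It takes $O(D+\log n)$ rounds, and $O(D)$ rounds if there is only one final task.
\item The supervisor handles $O(n\log n)$ assignments, introductions and votes.
\item Each honest worker receives $O(1)$ strings and sends $O(1)$ strings in expectation.
\item The source sends $O(\log n)$ strings per initial task, and the target receives $O(\log n)$ strings per final task.
\item The target uses either at most $K$ final checks and no executions, or at most $K-1$ executions and no final check.
\end{itemize}
\end{theorem}

\subsection{Size of the Candidate Tree}\label{sec:size}

The definition of a test gives two facts. First, $\rho_s(x)\ge\rho_s(x')$ for every $x'$ in $T_x$. Second, for $s\ge1$, the value $\rho_s(z)$ is at least the sum of $\rho_{s-1}$ over the children of $z$.

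\begin{proof}[Proof of Lemma~\ref{lem:leaves}]
Call a node $x$ \emph{$j$-rich} if $\rho_s(x)\ge B(s,j)$ for all $0\le s\le r$. Every node is $0$-rich, and ancestors of $j$-rich nodes are $j$-rich. By assumption, the root is not $(j+1)$-rich. It therefore suffices to prove the following by induction on $j$:
\begin{center}
if $x$ is not $(j+1)$-rich, then $T_x$ has at most $K^{r(j+1)}(n+1)^j$ leaves.
\end{center}

Let $R$ be the set of $j$-rich nodes of $T_x$. If $R$ is empty, then $j\ge1$ and the induction hypothesis applies to $x$. Otherwise, $R$ is a tree with root $x$. Call a node a \emph{fork} if it has at least two children in $R$.

Suppose that a downward path in $R$ contains $r$ forks $z_r,\dots,z_1$, listed from top to bottom. We claim that $\rho_s(z_s)\ge B(s,j+1)$ for $1\le s\le r$. Indeed, $\rho_1(z_1)\ge2=B(1,j+1)$. For $s\ge2$, one child of $z_s$ has $z_{s-1}$ in its subtree, and a different child is $j$-rich. Pascal's rule gives
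\[
\rho_s(z_s)\ge B(s-1,j+1)+B(s-1,j)=B(s,j+1).
\]
All $z_s$ lie in $T_x$, so $x$ is $(j+1)$-rich, a contradiction.

Thus every downward path in $R$ has at most $r-1$ forks, and $R$ has at most $K^{r-1}$ leaves. If $j=0$, then $R=T_x$ and we are done. If $j\ge1$, no leaf of $T_x$ lies in $R$, because a leaf has $\rho_1=1<B(1,j)$. Since $|R|\le K^{r-1}(n+1)$, at most $K^r(n+1)$ nodes outside $R$ have their parent in $R$. Their subtrees contain all leaves of $T_x$. These nodes are not $j$-rich, so each of their subtrees has at most $K^{rj}(n+1)^{j-1}$ leaves by induction. Multiplying the two bounds proves the statement.
\end{proof}

\subsection{Correctness and Work Bound}\label{sec:correct}

Call a node at depth $i$ \emph{true} if the digests on its path are $h(y_{v_1}),\dots,h(y_{v_i})$. The root is true, and so is every ancestor of a true node.

\begin{lemma}[True Nodes Survive]\label{lem:survive}
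If all committees are good, then after phase $i$ the tree contains a true node at depth $i$, and all requests on its path are live.
\end{lemma}
\begin{proof}
We use induction on $i$, the case $i=0$ being trivial. Consider a useful worker that answers the question of a true node whose path has only live requests. It obtains strings with the digests of the true inputs. By the digest assumption, these are the true inputs, so the worker computes the true output.

In phase $i$, all useful members of the committee that extends the true node at depth $i-1$ therefore store $y_{v_i}$ and vote for its digest. Since the committee is good, this creates a true child with a live request.

Now consider a test in the pruning step, and suppose that one of its outcomes $o$ is true. The questions leading to $o$ belong to proper ancestors of $o$, which are true. At each of them, a useful worker moves to the true child, which lies on the path to $o$. So all useful workers vote for $o$, and $o$ is popular. By Observation~\ref{obs:popular}, the deleted outcome is not popular. It is therefore not true, and neither is any of its descendants.
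\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $k<r$, then $K<B(r,k+1)$. By Lemma~\ref{lem:leaves}, the tree has at most $L=K^{r(k+1)}(n+1)^k$ leaves at the end of every phase. If $k=r$, we use the trivial bound $L=K^n$.

Each phase extends at most $L$ nodes, so at most $nKL$ nodes are ever created. Each test deletes at least one of them. Regardless of the votes, the algorithm thus samples at most $N=n(K+1)L$ committees. Choose $\gamma$ as in Lemma~\ref{lem:good}. Then $\gamma=O(\log n)$ if $k<r$, and $\gamma=O(n)$ if $k=r$. The algorithm uses at most $N\gamma$ workers and $L$ final checks, as claimed.

W.h.p., all committees are good. By Lemma~\ref{lem:survive}, the target then obtains the solution from the path to the true node at depth $n$, and the final check identifies it.
\end{proof}

\subsection{A Parallel Algorithm below the First Threshold}\label{sec:parallel}

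The tree algorithm is sequential and may consult the same committee many times. For $K\le r$, we avoid both problems by keeping a short list of candidates at each task. Each candidate carries the data needed to settle its disputes with the others.

If $G$ has several final tasks, we first join them by a balanced binary tree of dummy tasks with empty outputs. This at most doubles the number of tasks and adds $O(\log n)$ to the depth. Let $v_{\mathrm{last}}$ be the unique task without successors.

\begin{definition}[Claims and Candidates]
A \emph{claim} $(u,\mathbf a,b)$ consists of a task $u$, a tuple $\mathbf a$ of digests for its inputs, and a digest $b$ for its output. It is \emph{true} if these are the digests of the true inputs and output of $u$. Two claims \emph{conflict} if they agree in $u$ and $\mathbf a$ but differ in $b$.

A \emph{candidate} consists of a digest, called its \emph{value}, a set of claims, and a committee $C$. Its requests are the pairs $(a,C)$ where $a$ is its value or an input digest of one of its claims. Two candidates conflict if a claim of one conflicts with a claim of the other.
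\end{definition}

Given pairwise conflicting candidates, we fix one pair of conflicting claims for every two of them. A worker runs a \emph{tournament} as follows. The first candidate starts as champion, and the others challenge the current champion in turn. Let $(u,\mathbf a,b)$ be the challenger's claim in the fixed pair. If the worker has strings with digests $\mathbf a$, it executes $u$ on them. The challenger becomes champion exactly if this yields an output with digest $b$. The last champion wins. A tournament of $\ell$ candidates takes at most $\ell-1$ executions.

\begin{observation}[Tournament Winner]\label{obs:tournament}
Suppose that all claims of a participating candidate are true and that the worker has their inputs. Then this candidate wins.
\end{observation}

Indeed, in each of its matches the execution confirms its claim and refutes that of its opponent.

\paragraph{The list algorithm.}
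The supervisor builds a list $L_v$ of candidates for each task $v$ as soon as the lists of its predecessors $u_1,\dots,u_j$ are complete. Different tasks are handled in parallel.
\begin{enumerate}
\item \textbf{Extend.} For each tuple $(c_1,\dots,c_j)\in L_{u_1}\times\dots\times L_{u_j}$, sample a committee $C$ and give it all requests of $c_1,\dots,c_j$. Let $\mathbf a$ be the tuple of their values. Members that obtain strings with these digests execute $v$, store the output, and vote for its digest. For each popular digest $b$, create a candidate with value $b$ and committee $C$. Its claims are $(v,\mathbf a,b)$ and all claims of its \emph{parents} $c_1,\dots,c_j$.

An initial task has a single committee. Its members receive the input from the source and store it, and the source reports the digest $\mathbf a$ to the supervisor.
\item \textbf{Prune.} While more than $K$ candidates remain, choose $K+1$ of them and give all their requests to a new committee. Each member runs the tournament and votes for the winner. Remove one of the $K+1$ candidates with the fewest votes.
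\item \textbf{Trim.} For every two remaining candidates, retain one pair of conflicting claims. Discard all other claims. The remaining candidates form $L_v$.
\end{enumerate}
A tournament in the pruning step takes at most $K\le r$ executions.

\begin{lemma}[List Invariant]\label{lem:list}
The candidates created for a task $v$ conflict pairwise. The list $L_v$ consists of at most $K$ pairwise conflicting candidates with at most $K-1$ claims each. If all committees are good, then $L_v$ contains a candidate $c_v^*$ with value $h(y_v)$ and parents $c_{u_1}^*,\dots,c_{u_j}^*$ whose claims are all true and whose requests are all live.
\end{lemma}
\begin{proof}
We use induction along a topological order. Two candidates created from the same tuple conflict in their claims about $v$. Two candidates created from different tuples have different parents in some $L_{u_i}$ and inherit their conflict. Pruning leaves at most $K$ candidates, and trimming preserves their conflicts while leaving each at most one claim per rival.

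Suppose that all committees are good, and consider the committee for $(c^*_{u_1},\dots,c^*_{u_j})$, or the single committee if $v$ is initial. Its useful members obtain the true inputs of $v$ and the inputs of all inherited claims. They store these strings and $y_v$, and they vote for $h(y_v)$. This creates $c_v^*$, with true claims and live requests. Whenever $c_v^*$ takes part in a tournament, all useful members vote for it by Observation~\ref{obs:tournament}. It is then popular and is not removed. Trimming only discards claims and requests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parallel}]
For each task, the extension step uses at most $K^d$ committees and creates at most $K^{d+1}$ candidates, each with at most $d(K-1)+1$ claims. The pruning step uses at most $K^{d+1}$ committees. Thus each task takes $O(1)$ committees and $O(1)$ rounds, and each committee has $O(1)$ requests. By Lemma~\ref{lem:good} with $N=O(n)$ and $\gamma=O(\log n)$, all committees are good w.h.p. The bounds on the rounds, the supervisor and the source follow.

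A worker receives at most $Aq+1$ strings. Its committee is named only in requests made for its own task and for the at most $d$ successors, hence in $O(1)$ requests. For each of them, the worker is contacted $q$ times in expectation.

Following parents back from a candidate in $L_{v_{\mathrm{last}}}$ gives a candidate for each original final task, and hence a proposed solution. By Lemma~\ref{lem:list}, the proposal of $c^*_{v_{\mathrm{last}}}$ is correct, and the target obtains it by asking all members of the corresponding committees. With a final check, the target tries each of the at most $K$ proposals. Without one, it first runs the tournament on $L_{v_{\mathrm{last}}}$ itself, asking all members of the candidates' committees for the inputs. This takes at most $K-1$ executions and selects $c^*_{v_{\mathrm{last}}}$ by Observation~\ref{obs:tournament}. In both cases, the target receives $O(\gamma)$ strings per final task, and each worker sends it $O(1)$ strings.
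\end{proof}

\section{Lower Bounds and Infeasibility Results}

We now show that the thresholds and exponents above cannot be improved. The protocols in this section may exchange arbitrary messages and perform arbitrary local computations. Only executions and final checks are restricted.

\begin{theorem}\label{thm:lower}
Fix $r\ge1$ and $\beta\in(0,1)$. For every sufficiently large $n$, there is a task graph with at most $n$ tasks, degree $2$ and depth $O(\log n)$ with the following property. Consider any protocol that makes at most $r$ executions per worker and at most $n/(50r)$ trusted executions, and that delivers the solution with probability at least $2/3$ for all task functions and adversaries. Then, in the worst case over task functions and adversaries:
\begin{enumerate}
\item[(a)] If $k<r$, its expected cost is $\Omega(n^{k+1})$. If moreover $\beta>\beta_k$, it is $\Omega(n^{k+1}\log n)$.
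\item[(b)] Its expected number of final checks is $\Omega(n^k)$ if $1\le k<r$, and $2^{\Omega(n)}$ if $k=r$.
\end{enumerate}
In particular, for $\beta\ge r/(r+1)$ there is no such protocol without a final check. The same statements hold for a path with at most $n$ tasks.
\end{theorem}

The idea is to hide $k$ exceptional tasks among $\Theta(n)$ ordinary ones. An honest worker can encounter them in only $B(r,k)\le1/(1-\beta)$ different patterns, so the adversary has enough workers to imitate all patterns at once. The protocol must then try a constant fraction of the $\Theta(n^k)$ possibilities, and we make each try expensive.

\subsection{Hard Instances and the Adversarial Strategy}\label{sec:instances}

Let $m=\lfloor n/5\rfloor$. An instance is given by a string $x\in\{0,1\}^m$ and a table $g:\{0,1\}^m\times[m]\to\{0,1\}$. The task graph has five parts.
\begin{enumerate}
\item Initial tasks $u_1,\dots,u_m$ have empty inputs, and $u_i$ outputs $x_i$.
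\item A balanced binary tree concatenates these outputs.
\item A second balanced binary tree copies the result to tasks $u'_1,\dots,u'_m$.
\item On input $z\in\{0,1\}^m$, task $u'_i$ outputs $(z_i,g(z,i))$.
\item A third balanced binary tree concatenates these outputs.
\end{enumerate}
Malformed inputs produce a fixed error string. Up to the order of its bits, the solution is $(x,g(x,\cdot))$. For large $n$, the protocol makes at most $m/(8r)$ trusted executions.

We call the bits $x_i$ and $g(z,i)$ \emph{cells}, and we call $g(z,\cdot)$ the \emph{row} of $z$. Apart from the form of the solution, we only use that each execution reads at most one cell and is otherwise a known function. This remains true if we arrange the tasks on a path in topological order, where each task passes on all outputs so far and the last one outputs only the solution. So the proof also covers paths.

The \emph{base value} of a cell is $0$ for $x_i$, and its true value for $g(z,i)$. The true and base values therefore differ exactly at the ones of $x$. Write $|p|$ for the number of ones of a string $p$. Let
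\[
\eta=1-(1-\beta)B(r,k),\qquad
\pi(p)=(1-\beta)\cdot\mathbf 1[\,|p|\le k\,]+\eta\,2^{-r}\quad\text{for }p\in\{0,1\}^r.
\]
Then $\eta\ge0$, so $\pi$ is a probability distribution, and $\eta>0$ exactly if $\beta>\beta_k$. For a shorter string $\sigma$, let $\pi(\sigma)$ be the probability that $p$ begins with $\sigma$.

Our adversarial workers follow the protocol, except that they alter the values of the cells they read. We bound the success probability for every choice of the protocol's coins, so we regard these coins as fixed. A run is then determined by its \emph{transcript}, the sequence of results of all cell reads and final checks.

\begin{definition}[Reference Run]
In the reference run, each worker independently draws a pattern $p$ from $\pi$. For the $j$-th distinct cell that it reads, it obtains the base value plus $p_j$ modulo $2$. Repeated reads give the same value. Trusted executions and final checks are answered correctly.
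\end{definition}

The values that workers obtain in the reference run are defined without reference to $x$.

\begin{lemma}[Masking]\label{lem:mask}
Let each worker be adversarial independently with probability $\beta$. If $|x|\le k$ or $k=r$, there is an adversary under which the transcript is distributed exactly as in the reference run.
\end{lemma}
\begin{proof}
Consider a worker and the distinct cells it has read so far. Let the bit string $\sigma$ record where the values it obtained differ from the base values, and let $\tau$ record where the true values do. Define
\[
\mu(\sigma,\tau)=\pi(\sigma)-(1-\beta)\cdot\mathbf 1[\sigma=\tau].
\]
Under either hypothesis, $|\tau|\le k$. Padding $\tau$ with zeros shows that $\pi(\tau)\ge1-\beta$, so $\mu\ge0$. For empty strings, $\mu=\beta$. For each bit $e$, we also have
\[
\mu(\sigma0,\tau e)+\mu(\sigma1,\tau e)=\mu(\sigma,\tau).
\]

Suppose that an adversarial worker reads a new cell, which extends $\tau$ to $\tau e$. The adversary chooses the value so that $\sigma$ is extended to $\sigma b$ with probability $\mu(\sigma b,\tau e)/\mu(\sigma,\tau)$. This requires no knowledge of future reads, and states with $\mu=0$ are never reached.

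Fix a finite prefix of a transcript in which the trusted executions and final checks have their correct results. It determines strings $\sigma_w$ and $\tau_w$ for every worker $w$. When given the recorded cells, $w$ is honest and produces $\sigma_w$ with probability $(1-\beta)\mathbf 1[\sigma_w=\tau_w]$. It is adversarial and produces $\sigma_w$ with probability $\mu(\sigma_w,\tau_w)$, since the ratios above telescope. The sum is $\pi(\sigma_w)$. Types and random choices are independent across workers, and each cell to be read is determined by the preceding transcript. The prefix therefore has probability $\prod_w\pi(\sigma_w)$, as in the reference run.
\end{proof}

\subsection{Bounding the Success Probability}

Suppose first that $k<r$. Choose $x$ uniformly among the strings with exactly $k$ ones, and choose $g$ uniformly and independently. In the \emph{blind run}, workers behave as in the reference run, trusted executions return base values, and every final check rejects. We stop it before it exceeds a given budget on the cost or on the number of final checks, or one of the limits on executions. Its \emph{guesses} are the tuples submitted to the final check and the tuple that it outputs, if any. The blind run depends only on $g$ and the patterns, and is thus independent of $x$.

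\begin{lemma}[Reduction to the Blind Run]\label{lem:blind}
Against the adversary of Lemma~\ref{lem:mask}, the probability that the protocol delivers the solution within the budget is at most
\[
\tfrac18+\Pr[\text{some guess of the blind run is the solution}].
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mask}, we may consider the reference run. With the same $g$ and patterns, it agrees with the blind run until a trusted execution reads a cell $x_i=1$ or the solution is submitted to the final check. The blind run makes at most $m/(8r)$ trusted executions, independently of $x$. One of them reads a cell $x_i=1$ with probability at most $\frac m{8r}\cdot\frac km\le\frac18$.
\end{proof}

Next, we show that a row cannot be guessed unless it has been read often. If $\eta>0$, let $\kappa=\eta2^{-r}$ and $\lambda=\ln m/(4\ln(1/\kappa))$, so that $\kappa^{2\lambda}=m^{-1/2}$. If $\eta=0$, let $\lambda=1/4$. A row is \emph{light} in a transcript if the workers read its cells at most $\lambda m$ times in total, and \emph{heavy} otherwise.

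\begin{lemma}[Light Rows Remain Unknown]\label{lem:light}
Let $\omega$ be a possible transcript of the blind run with a finite cost budget, and let the row of $z$ be light in $\omega$. For every $\xi\in\{0,1\}^m$,
\[
\Pr[g(z,\cdot)=\xi\mid\omega]\le2^{-\sqrt m/4}.
\]
\end{lemma}
\begin{proof}
Let $J$ be the set of cells in this row that are read by at most $2\lambda$ workers and by no trusted execution. Then $|J|\ge m-m/2-m/8\ge m/4$.

The likelihood $\Pr[\omega\mid g]$ equals $\prod_w\pi(\sigma_w)$ if the trusted reads agree with $g$, and is $0$ otherwise. Here $\sigma_w$ depends on $g$ through the base values. For $S\subseteq J$, let $g^S$ be $g$ with the cells in $S$ flipped. This affects no trusted read and changes at most $2\lambda|S|$ of the strings $\sigma_w$. If $\eta>0$, every factor $\pi(\sigma_w)$ lies in $[\kappa,1]$. If $\eta=0$, then $2\lambda<1$, so no worker reads a cell of $J$ and no factor changes. In both cases,
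\[
\Pr[\omega\mid g^S]\ge m^{-|S|/2}\Pr[\omega\mid g].
\]
As $g$ ranges over the tables with $g(z,\cdot)=\xi$ and $S$ over the subsets of $J$, the tables $g^S$ are all distinct. Since the prior on tables is uniform, summing gives
\[
1\ge\Pr[g(z,\cdot)=\xi\mid\omega]\sum_{S\subseteq J}m^{-|S|/2}
=\Pr[g(z,\cdot)=\xi\mid\omega]\,(1+m^{-1/2})^{|J|}.
\]
The lemma follows because $1+t\ge2^t$ for $t\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each case, we give a budget within which the protocol succeeds with probability at most $1/3$ on a random instance. As it succeeds with probability at least $2/3$ overall, it exceeds the budget with probability at least $1/3$. On some instance, its expected expenditure is then at least a third of the budget.

For (a), take the cost budget
\[
M=\frac{\lambda m}{8r}\binom mk.
\]
This is $\Theta(n^{k+1}\log n)$ if $\eta>0$ and $\Theta(n^{k+1})$ if $\eta=0$. Condition on the transcript of the blind run, which determines its guesses. The workers make at most $rM$ reads, so at most $rM/(\lambda m)=\frac18\binom mk$ rows are heavy. Since $x$ is independent of the transcript, its row is heavy with probability at most $1/8$. There are at most $M+1$ guesses. By Lemma~\ref{lem:light}, a guess $(z,\xi)$ with a light row is correct with probability at most $2^{-\sqrt m/4}$. By Lemma~\ref{lem:blind}, the success probability within the budget is at most
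\[
\tfrac18+\tfrac18+(M+1)\,2^{-\sqrt m/4}\le\tfrac13
\]
for large $n$.

For (b) with $1\le k<r$, allow any number of workers and $Q=\lfloor\frac18\binom mk\rfloor-1$ final checks. Each of the at most $Q+1$ guesses of the blind run specifies $x$ correctly with probability at most $1/\binom mk$. By Lemma~\ref{lem:blind}, the success probability is at most $1/4$.

For (b) with $k=r$, choose $x$ uniformly from $\{0,1\}^m$ instead, and allow $Q=\lfloor2^{7m/8}/4\rfloor-1$ final checks. Lemma~\ref{lem:mask} still applies. Fix $g$ and the patterns, and consider the reference run with all final checks rejected. It agrees with the reference run until the solution is first checked, so success requires one of its at most $Q+1$ guesses to be correct. This run depends on $x$ only through the at most $m/8$ bits read by trusted executions. Given these bits, the other bits of $x$ are uniform. The success probability is therefore at most $(Q+1)2^{-7m/8}\le1/4$.
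\end{proof}

\subsection{Trusted Executions below the First Threshold}

Finally, the number of executions by the target in Theorem~\ref{thm:parallel} cannot be reduced.

\begin{theorem}\label{thm:trusted}
Let $K\ge2$ and $n\ge5K$. On the task graph of Section~\ref{sec:instances}, every protocol with no final check and at most $K-2$ trusted executions fails with probability at least $1/K$ for some instance and adversary, regardless of the number of workers and of $r$.
\end{theorem}
\begin{proof}
Fix $g$ and consider the $K$ instances $x\in\{0,e_1,\dots,e_{K-1}\}$, where $e_i$ is the $i$-th unit vector. Let each worker be honest independently with probability $1/K\ge1-\beta$. An adversarial worker picks one of the other $K-1$ instances uniformly and acts as an honest worker would in that instance. Each worker thus acts according to a uniformly random instance, whichever one is true.

Fix these choices and the protocol's coins. In the run for $x=0$, some cell $x_i$ with $i\le K-1$ is not read by a trusted execution. The run for $x=e_i$ is then identical, but the solution differs. So the protocol fails on at least one of the $K$ instances, and averaging proves the theorem.
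\end{proof}

\section{Conclusion}

For black-box tasks and a constant number $r$ of executions per worker, the cost of an adversarial majority is determined by the largest Hamming ball in $\{0,1\}^r$ with at most $1/(1-\beta)$ points. If this ball has radius $k<r$, the cost is $n^{k+1}$ up to a logarithmic factor. If it is the whole cube, the cost is exponential. In particular, $\lfloor1/(1-\beta)\rfloor$ executions per worker are necessary for nearly linear cost, and together with digests they suffice on every task graph of bounded degree.

Several questions remain. We do not know whether the logarithmic factor is needed at the points $\beta=\beta_k$ with $1\le k<r$. Our algorithm for $k\ge1$ is sequential, and it would be interesting to attain its cost in a number of rounds close to $D$. Finally, for long outputs we rely on collision resistance to keep the data away from the supervisor. Whether Theorem~\ref{thm:parallel} holds against a computationally unbounded adversary when the supervisor sees only short messages is open.

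\end{document}
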